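# Near-Optimal Reinforcement Learning in the Space of One Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that learning to act in an unknown Markov decision process takes essentially no more memory than acting does. A deterministic policy on $N$ states and $k$ actions occupies $N\log_2 k$ bits. For every fixed $\eta>0$, we give an algorithm that finds a near-optimal policy in polynomial time, in any process that can be restarted, using $(1+\eta)N\log_2 k$ bits plus a polylogarithmic term. The leading constant 1 is optimal. Without restarts, the same memory suffices for the discounted and undiscounted guarantees of Kearns and Singh. The time is then polynomial if random behavior mixes quickly, and quasi-polynomial in general.

## 1 Introduction

An agent exploring an unknown Markov decision process (MDP) must remember something about where it has been. The $E^3$ algorithm of Kearns and Singh (2002) remembers a great deal, namely an empirical model of the states it has visited. Its authors closed by asking whether this model could be replaced by a single policy, or by a few.

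The literature on model-free learning answers a weaker question. Delayed Q-learning (Strehl et al., 2006) replaces the model by values and counters for all $Nk$ state-action pairs. Its successors have greatly improved the sample bounds while keeping such tables (Jin et al., 2018; Zhang et al., 2021; Li et al., 2021; Ji & Li, 2023), even when a simulator is available (Chen et al., 2026). Policy-based methods store an ensemble of policies (Agarwal et al., 2020), or a fully randomized policy together with visit counts (Levy et al., 2026). A constant number of registers suffices for bandits (Liau et al., 2018), but there the agent never has to travel in order to experiment.

To our knowledge, every polynomial-time exploration algorithm for general MDPs keeps at least one number per state, with a precision that grows with the horizon or the accuracy. A policy is much smaller. With two actions it is one bit per state, and merely recording which states have been visited would double that.

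We prove that *one policy, plus an arbitrarily small fraction of another, is enough*. With two actions, 1.01 bits per state and a polylogarithmic workspace suffice for polynomial-time learning. Our algorithm keeps a single, almost deterministic policy, and uses it both to explore and to earn payoff. It stores numbers only at a sparse set of states.

Two caveats apply. First, the main theorem lets the agent restart, as in Fiechter (1994) and the episodic literature. We later remove restarts without increasing the leading memory term, but for arbitrary MDPs we then obtain only quasi-polynomial time. Second, our polynomial has large degree, proportional to $1/\eta$, so it does not compete with the sample bounds cited above.

Several ingredients are borrowed. Exploration by optimizing a concave function of state occupancies comes from Hazan et al. (2019), and Amortila et al. (2024) use reciprocal coverage objectives. That $m$ linear constraints require only $m$ randomizations is classical (Ross, 1989; Altman, 1999). Remembering a sparse set of vertices and searching between them is a standard idea for explicitly given graphs (Ullman & Yannakakis, 1991; Barnes et al., 1998). Our contribution is to find such a set in an unknown stochastic environment, and to keep it reachable while the only policy in memory is being rewritten.

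Section 2 gives definitions, and Section 3 the lower bound. Section 4 states and proves the main theorem. Section 5 removes the restart, and Section 6 lists open problems.

## 2 Preliminaries and Definitions

**Definition 1** *An MDP has states $1,\dots,N$, actions $1,\dots,k$ with $k\ge2$, and transition probabilities $P(z|s,a)$. Each step from $s$ yields a random payoff in $[0,1]$ with mean $R(s)$. A **policy** $\sigma$ assigns a distribution $\sigma(\cdot|s)$ on actions to each state. Its **support** is the set of pairs with $\sigma(a|s)>0$, and its **excess** is the size of its support minus $N$.*

Thus the deterministic policies are those of excess zero.

Fix an integer horizon $T\ge2$ and let $\gamma=1-1/T$. We represent discounting by a *bell* that rings before each step with probability $1/T$. The number $G$ of steps before the bell satisfies $\Pr[G=t]=\gamma^t/T$. A *restart* moves the agent to a fresh draw from an unknown distribution $\mu$.

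**Definition 2** *Run $\sigma$ from $s_0\sim\mu$. Its **occupancies** are $d^\sigma(s)=\Pr[s_G=s]$ and $q^\sigma(s,a)=d^\sigma(s)\sigma(a|s)$. For a function $b$ on state-action pairs, define the **value** and **advantage** by*
$$V_b^\sigma(s)=\mathbf E^\sigma_s\, b(s_G,a_G),\qquad A_b^\sigma(s,a)=\frac{b(s,a)}T+\gamma\sum_zP(z|s,a)V_b^\sigma(z)-V_b^\sigma(s).$$

Write $V^\sigma=V_R^\sigma$, which is the usual discounted return divided by $T$. Let $J(\sigma)=\langle R,d^\sigma\rangle$. Let $\pi^*$ be a deterministic policy that is optimal from every state, with values $V^*$ and $J^*$.

The performance difference identity (Kakade & Langford, 2002) says that, for every start distribution,
$$\langle b,q^{\sigma'}-q^\sigma\rangle=T\sum_{s,a}q^{\sigma'}(s,a)A_b^\sigma(s,a).\tag{1}$$
Maximizing over $\|b\|_\infty\le1$, and using $\sum_a\sigma(a|s)A_b^\sigma(s,a)=0$, gives
$$\|q^{\sigma'}-q^\sigma\|_1\le T\sum_sd^{\sigma'}(s)\,\|\sigma'(\cdot|s)-\sigma(\cdot|s)\|_1.\tag{2}$$

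An algorithm sees the current state and payoff, and can draw fresh random integers. Its *memory* includes everything else: its workspace, its output, and any randomness it wishes to reuse. A payoff may be read as a coin flip with the same mean.

For an accuracy $\epsilon\le1/2$ and a confidence parameter $\delta\le1/2$, put
$$L=\log(NkT/(\epsilon\delta)),$$
where $\log$ is to base 2. A *word* is $O(L)$ bits. A positive number is *moderate* if it lies between $2^{-O(L)}$ and $2^{O(L)}$. All implied constants are absolute.

## 3 The Memory Needed to Act

We first determine what can be hoped for. Consider a lock with secret $x\in\{1,\dots,k\}^{N-1}$. In state $i<N$, action $x_i$ leads to $i+1$, and every other action leads to the start state 1. State $N$ is absorbing and pays 1. All other states pay 0.

**Lemma 1** *Suppose an algorithm with $S$ bits of memory reaches state $N$ within $n$ steps with probability at least $1/2$, for every secret. Then $S\ge(N-1)\log k-\log(2n)$.*

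**Proof:** Let $p(w,x)$ be the probability that the algorithm, in state 1 with memory contents $w$, plays $x$ in its next $N-1$ steps. The observations along a successful pass do not depend on $x$, so $\sum_xp(w,x)\le1$. For each secret, a union bound over the starting time of the pass gives $1/2\le n\sum_wp(w,x)$. Summing over $x$ gives $k^{N-1}/2\le n2^S$. $\square$

When $T\ge N$ we have $J^*>1/3$, while every deterministic policy that disagrees with the secret earns 0. A learner can restart and follow its output for $N$ further steps. Polynomial-time learning therefore requires $N\log k-O(L)$ bits, even for constant $\epsilon$.

## 4 Main Theorem

**Theorem 2** *(Main Theorem) For every integer $\lambda\ge1$ there is an algorithm with restarts that, in any MDP, with probability at least $1-\delta$, outputs a deterministic policy $\pi$ with $J(\pi)\ge J^*-\epsilon$. It uses*
$$N\log k+O\big((N/\lambda+\lambda)L\big)$$
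*bits of memory, and $k^{O(\lambda)}2^{O(L)}$ actions and computation steps.*

*In particular, for every $\eta\in(0,1]$, memory $(1+\eta)N\log k+O(L^2/\eta)$ and time $(NkT/(\epsilon\delta))^{O(1/\eta)}$ suffice.*

The second statement follows by taking $\lambda=\lceil c_0L/(\eta\log k)\rceil$ for a large constant $c_0$.

### 4.1 High-Level Sketch of the Proof and Algorithm

Improving a policy requires no table of values, since any one advantage can be estimated by rollouts and then forgotten. But the agent must first get to the state in question. That may require a second policy, and there is room for only one.

We therefore require the one policy to keep a small share of its occupancy at each of a few *landmark* states. Other states are reached from the landmarks by guessing $O(\lambda)$ actions. Three facts make this work.

- Only $O(N/\lambda)$ landmarks are needed. If some policy can escape the region they serve, then a new landmark claims $\lambda$ new states (Section 4.2).
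- The policy can be optimized while storing numbers whose precision does not depend on $\lambda$ (Section 4.3). This is essential, since $N/\lambda$ numbers of $\lambda\log k$ bits would already fill a second table.
- The excess can be kept near the number of landmarks, using only rollouts (Section 4.4).

Two conventions apply throughout. First, we pack each group of $\lambda$ actions into $\lceil\lambda\log k\rceil$ bits. A policy of excess $m$ is stored as one such table, together with a list of at most $2m$ exceptional pairs and their probabilities.

Second, all estimates are computed from running averages. The number of estimates and their inverse accuracies will be at most $k^{O(\lambda)}2^{O(L)}$. By Hoeffding's inequality, we may assume that all have their stated accuracy, except with probability $\delta/2$. The algorithm aborts if it exceeds its time or memory budget. By Markov's inequality, the random lengths of the rollouts add at most $\delta/2$ to the failure probability.

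### 4.2 The "Contain or Claim" Lemma

An *excursion* follows a random deterministic policy that is generated as needed. At a state that is new to the excursion, it picks a uniformly random action and records it. At a repeated state it uses the recorded action. It stops when the bell rings, or when it would need a $(\lambda+1)$st record. The records are then discarded.

Let $K(s,z)$ be the probability that an excursion from $s$ ends at $z$. Note that $K(s,s)\ge1/T$.

Call times $u\le t$ *close* if $s_u,\dots,s_{t-1}$ contain at most $\lambda$ distinct states. For deterministic $\pi$,
$$\Pr{}^\pi_s\big[s_t=z\text{ for some }t\le G\text{ close to }0\big]\le Tk^\lambda K(s,z).\tag{3}$$
Indeed, along any such path the excursion guesses the actions of $\pi$ with probability at least $k^{-\lambda}$. The bell then stops it at $z$ with probability $1/T$.

**Definition 3** *Let $\kappa=\epsilon/(4NT^2k^\lambda)$ and $\rho=\epsilon/(2NT)$. For a set $C$ of landmarks, let $\nu$ be $\mu$ plus a unit mass at each $c\in C$. Define*
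$$Y=\{s:\nu K(s)\ge\kappa\},\qquad X=\{s:\nu K^2(s)\ge\kappa^2\},$$
$$f(C)=\sum_s\min\Big\{1,\frac{\nu K(s)}{2\kappa}\Big\}.$$
*Let $d_X^\pi(s)=\Pr^\pi_\mu[s_G=s\text{ and }s_0,\dots,s_G\in X]$.*

We have $Y\subseteq X$ and $0\le f\le N$. The sets $X$ and $Y$ appear only in the analysis and are never stored.

**Lemma 3** *(Contain or Claim Lemma) Let $\pi$ be deterministic. Either $\pi$, started from $\mu$, stays in $X$ through time $G$ with probability at least $1-\epsilon$, or some $c\notin C$ satisfies*
$$d_X^\pi(c)\ge\rho\qquad\text{and}\qquad f(C\cup\{c\})\ge f(C)+\lambda/2.$$

**Proof:** Call $c$ *rich* if at least $\lambda$ states $z\notin Y$ have $K(c,z)\ge\kappa$. A rich state is not in $C$, since otherwise those states would lie in $Y$. Their terms in $f$ are below $1/2$, so adding $c$ raises each by at least $1/2$.

Call a pair of close times $u\le t\le G$ a *surprise* if $K(s_u,s_t)<\kappa$. The expected number of times $u\le G$ is $T$. By (3) and the Markov property, a surprise occurs with probability at most $NT^2k^\lambda\kappa=\epsilon/4$. Also $\mu(s)\le T\nu K(s)$, so $\Pr[s_0\notin Y]\le NT\kappa\le\epsilon/4$.

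Consider a trajectory that starts in $Y$, has no surprise, and first leaves $X$ at time $t\le G$. Let $u$ be its last time in $Y$ before $t$. Then
$$\kappa K(s_u,s_t)\le\nu K^2(s_t)<\kappa^2,$$
so $u$ and $t$ are not close. Hence at least $\lambda$ distinct states outside $Y$ appear between them. The first $\lambda$ of these first appear at times close to $u$. Since there is no surprise, $s_u$ is rich.

Suppose now that $\pi$ leaves $X$ with probability more than $\epsilon$. Then with probability at least $\epsilon/2$ it visits a rich state before leaving $X$. At the first such visit the bell rings with probability $1/T$. The rich states therefore have total $d_X^\pi$-mass at least $\epsilon/(2T)$, and one of them has mass at least $\rho$. $\square$

Note that $\rho$ depends on neither $\lambda$ nor $C$. Later landmarks are no harder to reach than earlier ones.

### 4.3 The Ascent Lemma

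All our objectives have the form
$$F(q)=w_0\langle R,d\rangle-\sum_{c\in C'}\frac{w_c}{\xi_c+d(c)}-\omega\,q(e).\tag{4}$$
Here $d(s)=\sum_aq(s,a)$, and $e$ is a state-action pair. Each $\xi_c$ is moderate, and each other coefficient is moderate or zero. We write $F(\sigma)$ for $F(q^\sigma)$.

The function $F$ is concave. For a moderate $B\ge1$, it satisfies
$$|F|\le B,\qquad\|\nabla F\|_\infty\le B,\qquad\|\nabla F(q)-\nabla F(q')\|_\infty\le B\|q-q'\|_1.$$
Its gradient is $w_0R$ plus a vector described by $|C'|+1$ numbers. In rollouts, observed payoffs stand in for $R$.

The following procedure is given a moderate tolerance $\alpha\le1$, a set of allowed pairs, and a routine for reaching states. Call a state *accessible* if that routine reaches it with probability at least a given threshold of size $k^{-O(\lambda)}2^{-O(L)}$. Let $q_0$ and $q$ be the initial and current occupancies, and put $\Delta=\alpha^2/(24B)$.

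**Ascend:**

1. Estimate and store a vector $b$ with $\|b-\nabla F(q_0)\|_\infty\le\alpha/8$. Define the *gain* $g=\langle b,q-q_0\rangle$.
2. For each allowed pair $(s,a)$, try to estimate $A_b^\sigma(s,a)$ to within $\alpha$ by rollouts from $s$. Make enough attempts to succeed whenever $s$ is accessible, and skip the pair if there are too few arrivals. If no estimate is at least $2\alpha$, stop and report *stationary*.
3. Take a pair whose estimate is at least $2\alpha$. Move $\sigma(\cdot|s)$ along the line segment to the point mass on $a$, in $\lceil4BT/\Delta\rceil$ equal increments. After each increment, estimate $g$ to within $\Delta/2$. If the estimate is at least $3\Delta/2$, stop and report an *advance*. If the segment is completed without an advance, return to step 2.

After an advance, round $\sigma(\cdot|s)$ to a fixed grid without enlarging its support. By (2), a moderate grid size makes the loss in $F$ at most $\Delta/4$.

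**Lemma 4** *(Ascent Lemma) Ascend makes a moderate number of estimates and does not decrease $F$.*

- *An advance raises $F$ by at least $\alpha^2/(96B)$, and raises the excess by at most one.*
- *A stationary ending does not raise the excess. It leaves $A^\sigma_{\nabla F(q)}(s,a)\le4\alpha$ for every allowed pair at an accessible state.*

**Proof:** Suppose step 3 has moved a fraction $h$ of the way along a segment, from $\sigma$ to $\sigma_h$. The true advantage under $\sigma$ is at least $\alpha$. So (1) and (2) give
$$\langle b,q^{\sigma_h}-q^\sigma\rangle\ge\alpha Th\,d^{\sigma_h}(s)\ge\frac\alpha2\|q^{\sigma_h}-q^\sigma\|_1.$$
Summing over segments shows that $\|q-q_0\|_1\le2g/\alpha$ at all times.

Since $\|b\|_\infty\le2B$, one increment changes $g$ by at most $\Delta$. Hence $g\le3\Delta$ throughout, and $g\ge\Delta$ at an advance. Before rounding,
$$F(q)-F(q_0)\ge g-\frac\alpha8\cdot\frac{2g}\alpha-\frac B2\Big(\frac{2g}\alpha\Big)^2\ge\frac g2.$$
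An advance therefore gains at least $\Delta/4$ after rounding.

At a stationary ending, the relevant advantages for $b$ are at most $3\alpha$. Moreover $\|b-\nabla F(q)\|_\infty\le\alpha/8+2Bg/\alpha\le3\alpha/8$. Replacing $b$ by $\nabla F(q)$ changes an advantage by at most twice this amount, which gives the bound $4\alpha$.

A completed segment makes $\sigma(\cdot|s)$ deterministic, so only the last segment can raise the excess. Finally, apply (1) from each start state. A completed segment lowers no value $V_b^\sigma(z)$, and raises $V_b^\sigma(s)$ by at least $\alpha$. There are thus at most $4BN/\alpha$ completed segments. $\square$

### 4.4 The Thinning Lemma

Repeated advances would eventually randomize every state. We now show how to undo this.

**Lemma 5** *(Thinning Lemma) Let $F$ have the form (4) with $\omega=0$, and suppose it depends on $q$ through $m$ linear functionals. Let $\sigma_0$ have excess $m+1$, and let $\tau\le1$ be moderate. With $O(m)$ additional words and a moderate number of rollouts, we can find a policy of excess at most $m$ whose objective is at least $F(\sigma_0)-\tau$.*

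**Proof:** We first show that a lossless solution exists. Consider the vectors $q\ge0$ that vanish outside the support of $\sigma_0$, agree with $q^{\sigma_0}$ on the $m$ functionals, and satisfy the flow equations
$$\sum_aq(z,a)=\frac{\mu(z)}T+\gamma\sum_{s,a}q(s,a)P(z|s,a).$$
They form a nonempty polytope. Let $q$ be a vertex, and let $S_+$ be the set of states where it has positive mass. The constraint columns of its positive coordinates are linearly independent. These columns vanish in the flow equations of states outside $S_+$. So $q$ has at most $|S_+|+m$ positive coordinates.

Define $\sigma'$ by normalizing $q$ on $S_+$, and by choosing one action of $\sigma_0$ at each other state. The flow equations of a fixed policy have a unique solution, so $q^{\sigma'}=q$. Thus $\sigma'$ has excess at most $m$, and $F(\sigma')=F(\sigma_0)$.

Let $I$ consist of the support pairs at states where $\sigma_0$ randomizes, so that $|I|\le2(m+1)$. The policy $\sigma'$ omits some $e^*\in I$.

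We now find such a pair by experiment. Let $\sigma$ be supported within the support of $\sigma_0$. To *delete* $e\in I$ from $\sigma$, transfer its probability to another pair of $I$ at the same state. The result has excess at most $m$. By (2), the loss in $F$ is at most $2TBq^\sigma(e)$.

Put $y=\tau/(4TB)$, and estimate each $q^{\sigma_0}(e)$, for $e\in I$, to within $y/4$. If some estimate is at most $3y/4$, delete that pair and finish.

Otherwise $\sigma_0$ reaches every state occurring in $I$ with probability at least $y/2$. We keep $\sigma_0$ as the routine for reaching these states. This costs only $O(m)$ words, because no other state will be modified.

For each $e\in I$ in turn, put $F_e(q)=F(q)-(3B/y)q(e)$. Starting from $\sigma_0$, repeat Ascend on $F_e$ with allowed set $I$ and tolerance $\tau/(32T)$. By Lemma 4, after a moderate number of calls it is stationary at some $\sigma_e$. At states not occurring in $I$, the only action used by $\sigma'$ has advantage zero. Concavity and (1) therefore give
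$$F_e(\sigma_e)\ge F_e(\sigma')-\tau/8.$$
For $e=e^*$, the right side is $F(\sigma_0)-\tau/8$.

Estimate $F_e(\sigma_e)-F(\sigma_0)$ to within $\tau/8$, and accept the first $e$ whose estimate is at least $-\tau/4$. Some $e$ is accepted, and it satisfies $F_e(\sigma_e)\ge F(\sigma_0)-\tau/2$. It follows that $F(\sigma_e)\ge F(\sigma_0)-\tau/2$ and, since $|F|\le B$, that $q^{\sigma_e}(e)\le y$. Deleting $e$ from $\sigma_e$ loses at most another $\tau/2$. $\square$

We combine the two procedures into **Optimize**$(F)$. It applies to objectives with $\omega=0$ that depend on $m=|C|+1$ functionals, starting from a policy of excess at most $m$.

Optimize repeats Ascend with $\alpha=\epsilon/(4T)$ and all pairs allowed, until Ascend is stationary. It reaches states by restarting, running the current policy until the bell, and making two excursions. Whenever an advance leaves excess $m+1$, it thins with $\tau=\alpha^2/(192B)$.

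**Lemma 6** *Optimize ends after a moderate number of calls, with excess at most $m$ and with $F$ no smaller than at the start. Let $\theta\le1/T$ be a given moderate number, and suppose the final policy has $d^\sigma(c)\ge\theta$ for all $c\in C$. Then for $b=\nabla F(q^\sigma)$ and every deterministic $\pi$,*
$$\langle b,d_X^\pi\rangle\le\langle b,d^\sigma\rangle+\epsilon.\tag{5}$$

**Proof:** Each advance gains at least $\alpha^2/(192B)$ after thinning. This proves the first claim.

Since $d^\sigma\ge\mu/T$, the hypothesis gives $d^\sigma\ge\theta\nu/2$. Every state of $X$ is therefore reached with probability at least $\theta\kappa^2/2$, which we take as the threshold for accessibility.

Here $b$ is a nonnegative function of the state alone, so $V=V_b^\sigma$ is nonnegative. For $s\in X$, Lemma 4 gives
$$V(s)\ge\frac{b(s)}T-4\alpha+\gamma\sum_{z\in X}P(z|s,\pi(s))V(z).$$
Unrolling this inequality and averaging over $\mu$ yields $\langle b,d^\sigma\rangle\ge\langle b,d_X^\pi\rangle-4T\alpha$. $\square$

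### 4.5 Assembling the Algorithm

The landmarks are protected by the penalty
$$\Psi(q)=\sum_{c\in C}\frac{4\theta}{\theta+d(c)}.$$
We use two of its properties. If $\Psi\le2$, then $d(c)\ge\theta$ at every landmark. Also, $-\nabla\Psi\ge0$ and $\langle-\nabla\Psi,d\rangle\le\Psi$.

Put $\beta=1/(3N^2)$ and $\xi=\beta\rho/16$.

**The Landmark Algorithm:**

- (Initialization) Let $C$ be empty, let $\sigma$ be any deterministic policy, and let $\theta=\beta\xi/8$.
- (Exploration) Make passes through the states $j\notin C$. For each one, perform the following *trial*.
  - Run Optimize on $F_j=-\Psi-\beta\xi/(\xi+d(j))$.
  - Estimate $d^\sigma(j)$ to within $\xi/4$. If the estimate is at least $3\xi/4$, estimate $f(C\cup\{j\})-f(C)$ to within $\lambda/8$.
  - If this second estimate is at least $3\lambda/8$, add $j$ to $C$.

  Stop after a pass that adds nothing.
- (Exploitation) Repeat $\lceil6\ln(2/\epsilon)\rceil$ times: run Optimize on $\langle R,d\rangle-\Psi$, and then halve $\theta$.
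- (Rounding) At each randomized state in turn, try each action in its support. Estimate the resulting return to within $\epsilon/(2N)$, and keep the action with the best estimate.

**Proof of Theorem 2:**

*The landmarks are few and stay reachable.* Each addition raises $f$ by at least $\lambda/4$, so $|C|\le4N/\lambda$. There are at most $N$ additions and $2N^2$ trials.

An optimization during a trial raises $\Psi$ by at most $\beta$, because $F_j$ does not decrease and its last term lies in $[-\beta,0]$. An added landmark has occupancy at least $\xi/2$, so it contributes at most $8\theta/\xi=\beta$. Thus $\Psi\le1$ after every optimization and every addition.

In particular, excursions can be sampled from each landmark, and from any $j$ that passes the first test. The change in $f$ can therefore be estimated one term at a time.

*Exploration contains every policy.* Suppose that in the last pass some deterministic $\pi$ leaves $X$ with probability more than $\epsilon$. Let $j$ be the state supplied by Lemma 3, and consider the policy at the end of its optimization. By (5),
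$$\frac{\beta\xi}{(\xi+d^\sigma(j))^2}\,\rho\le\Psi+\beta+\epsilon\le3.$$
If $d^\sigma(j)\le\xi$, the left side is at least $\beta\rho/(4\xi)=4$. Hence $d^\sigma(j)>\xi$, and $j$ passes both tests. This is a contradiction. Applying the conclusion to $\pi^*$ gives
$$\langle R,d_X^{\pi^*}\rangle\ge J^*-\epsilon.\tag{6}$$

*Exploitation removes the cost of the landmarks.* Let $\Gamma=J^*-J(\sigma)+\Psi$. Initially $\Gamma\le2$, and neither Optimize nor the halving of $\theta$ increases it. So $\Psi\le2$ after each optimization, and Lemma 6 applies. The gradient dominates $R$, so (5) and (6) give $J^*-J(\sigma)\le\Psi+2\epsilon$. Equivalently,
$$\Psi\ge(\Gamma-2\epsilon)/2.$$
Halving $\theta$ multiplies the term of landmark $c$ by $(\theta+d(c))/(\theta+2d(c))\le2/3$. It therefore lowers $\Gamma$ by at least $(\Gamma-2\epsilon)/6$. After the prescribed number of repetitions, $\Gamma\le3\epsilon$, and $\theta$ is still moderate.

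*Rounding is harmless.* At any state, some action in the support has nonnegative advantage. By (1), choosing it does not lower $J$. Each estimated choice thus loses at most $\epsilon/N$. The final return is at least $J^*-4\epsilon$, and we run the algorithm with $\epsilon/4$ in place of $\epsilon$.

*Resources.* Ascend is nested only once, inside thinning. All tolerances, coefficients and grid sizes are therefore moderate, independently of $\lambda$. Besides the single table, the algorithm stores:

- $O(|C|+1)$ words for the landmarks, the gradients and the exception lists;
- $O(\lambda)$ words for the current excursion;
- a constant number of counters and sums, each of $O(\lambda\log k+L)$ bits.

It makes a moderate number of estimates, each taking time $k^{O(\lambda)}2^{O(L)}$. $\square$

## 5 Eliminating the Restart

We now let the agent start anywhere and follow one unbroken trajectory. Following Kearns and Singh, we consider two goals.

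- **(D)** The agent halts in a state $x$, holding a deterministic $\pi$ with $V^\pi(x)\ge V^*(x)-\epsilon$.
- **(U)** The average of the payoffs it actually receives is at least $\min_sV^*(s)-\epsilon$.

Goal (U) gives their undiscounted guarantee, including its multichain form. Suppose some policy has asymptotic return at least $v$ from every state, and its expected $t$-step averages are within $\epsilon$ of their limits for all $t\ge T_{\rm mix}$. Its discounted value is a mixture of these averages with weights $t\gamma^{t-1}/T^2$. Taking $T\ge T_{\rm mix}/\sqrt\epsilon$ gives $\min_sV^*(s)\ge v-2\epsilon$. So (U) yields actual return at least $v-3\epsilon$.

### 5.1 When Random Behavior Mixes

A *shuffle* takes uniformly random actions for a number of steps drawn uniformly from $\{1,\dots,T_0\}$. Suppose we know a $T_0$ for which shuffles from any two states end within total variation distance $1/2$ of each other. Every unichain MDP has such a $T_0$, although it may be large.

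**Corollary 7** *Goal (D) can be met with probability $1-\delta$ in time $\mathrm{poly}(T_0)\,2^{O(L/\eta)}$ and memory $(1+\eta)N\log k+O(L^2/\eta+\log T_0)$. If $T\ge T_0/\epsilon^2$, the same holds for (U), with error $O(\epsilon)$.*

**Proof:** A shuffle has a unique invariant distribution $\mu$, and $j$ shuffles end within $2^{-j}$ of it. Run Theorem 2 with accuracy $\epsilon\delta/4$ and confidence parameter $\delta/4$. Replacing each restart by $O(L/\eta)$ shuffles changes the law of the run by at most $\delta/4$. For (D), simulate one more restart and apply Markov's inequality.

For (U), alternate $\lceil\log(1/\epsilon)\rceil$ shuffles with a run of $\pi$ until the bell. Given the past, each cycle has expected length at most $(1+\epsilon)T$ and expected payoff at least $T(J^*-2\epsilon)-1$. Both have variance $O(T^2)$, and $J^*\ge\min_sV^*(s)$. Run enough cycles to outweigh the learning period, and apply Chebyshev's inequality. $\square$

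### 5.2 Arbitrary MDPs

In general the agent may be unable to return to a landmark. We instead place landmarks at random and give them optimistic values, which are lowered in small steps as in Strehl et al. (2006). Random placement makes the excursions longer by a factor $O(L)$.

**Theorem 8** *In every MDP, and for every $\eta\in(0,1]$, each of (D) and (U) can be met without restarts, with probability $1-\delta$, in memory $(1+\eta)N\log k+O(L^3/\eta)$ and time $2^{O(L^2/\eta)}$.*

**Proof:** Let $\zeta$ be a small constant multiple of $\epsilon\delta$, with $1/\zeta$ an integer. Put $\alpha=\zeta/T^2$ and $T'=T^2/\zeta^2$.

*Landmarks.* Split the states into blocks of size $D=\min\{N,\lceil c_0L/(\eta\log k)\rceil\}$, the last possibly smaller. Let $H$ contain one uniformly random state from each block, and put $\lambda=\lceil D\ln(N/(\alpha\zeta))\rceil$.

Any $\lambda$ distinct states miss $H$ with probability at most $e^{-\lambda/D}$. By Markov's inequality, the following holds except with probability $\zeta$:

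(∗) From every state, the probability that $\pi^*$ visits more than $\lambda$ distinct states before its next arrival in $H$ is at most $\alpha$.

The algorithm stores a deterministic $\pi$ and a value $w(h)$ for each $h\in H$, initially 1. A *test* of $(s,a)$ uses $a$ at its first step and $\pi$ afterwards. If the bell rings first, its score is a payoff observed at the current state. If it first arrives at some $h\in H$, after at least one step, its score is $w(h)$. The mean score $Q(s,a)$ satisfies
$$Q(s,a)=\frac{R(s)}T+\gamma\sum_zP(z|s,a)W(z),$$
where $W=w$ on $H$, $W=U$ elsewhere, and $U(s)=Q(s,\pi(s))$.

*The algorithm.* A *round* has three parts:

1. Follow $\pi$, stopping before each step with probability $1/T'$. Call the stopping state the *anchor*.
2. Make an excursion.
3. Test a uniformly random action at the state reached.

Define, in this order,
$$\theta_1=\frac\alpha N,\qquad\ell=\frac{4N^2}{\alpha\theta_1\zeta},\qquad\theta_2=\frac{\zeta\theta_1}{2\ell},\qquad\kappa_1=\frac{\alpha\theta_2}{NTk^\lambda},\qquad p=\frac{\zeta\alpha\kappa_1}{16N^3k}.$$
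Run $\ell/p$ *epochs* of $n$ rounds each, with $n$ chosen below. Each epoch is independently *lowering* with probability $p$, and is otherwise *improving*. It also watches one uniformly random pair $(s,a)$. These choices do not affect the actions taken during the epoch.

The agent counts the rounds anchored at $s$. It also averages the first $n_0$ scores of $(s,a)$, and those of $(s,\pi(s))$, if that many occur. Call these averages $\hat Q$ and $\hat U$. At the end of the epoch, provided the required averages exist, it updates as follows.

- In an improving epoch, if $\hat Q\ge\hat U+2\alpha$, switch $\pi(s)$ to $a$.
- In a lowering epoch, if $s\in H$ anchored at least $\theta_1n/2$ rounds and $w(s)\ge\hat U+2\alpha$, subtract $\alpha$ from $w(s)$.

Choose $n_0$ so that all averages are accurate to within $\alpha/2$, except with probability $\zeta$. We analyze the process in which any inaccurate average is replaced by its true mean.

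*Few epochs are bad.* A lowering leaves $w(s)\ge U(s)\ge0$, so there are at most $N/\alpha$ lowerings. Each reduces $\sum_sU(s)$ by at most $N\alpha$. Each switch raises this sum by at least $\alpha$, by policy improvement. There are therefore at most $2N^2/\alpha$ switches.

Given the history before an epoch, let $\phi$ be the law of the anchor of a uniformly chosen round in it. The tested state has law $\phi K$. Call the epoch

- *unsettled* if some pair has $\phi K(s)\ge\kappa_1$ and $Q(s,a)>U(s)+3\alpha$;
- *overvalued* if some $h\in H$ has $\phi(h)\ge\theta_1$ and $w(h)>U(h)+3\alpha$.

A $[0,1]$-valued variable with mean at least $y$ is at least $y/2$ with probability at least $y/2$. Apply this to the fraction of rounds tested at $s$, or anchored at $h$. Such a round tests any specified action there with probability at least $1/(Tk)$. So for $n$ a large enough polynomial in $n_0,T,k$ and $1/\kappa_1$:

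- an unsettled epoch produces a switch with probability at least $\kappa_1/(8Nk)$;
- an overvalued epoch produces a lowering with probability at least $p\theta_1/(4N)$.

The expected numbers of such epochs are thus at most $\zeta/p$ and $\zeta\ell/p$, respectively. Each is at most a $\zeta$ fraction of all epochs.

It also follows that, except with probability $\zeta$, no lowering epoch is unsettled. By Markov's inequality, except with probability $2\ell\theta_2/\theta_1=\zeta$, no state with $\phi(h)<\theta_2$ is lowered.

*The values stay optimistic.* Suppose that $w\ge V^*-5\zeta$ on $H$, that the epoch is settled, and that $\phi(x)\ge\theta_2$. Run a test from $x$ using $\pi^*$ throughout. It arrives in $H$ with probability at most $\gamma$, so its mean score is at least $V^*(x)-5\gamma\zeta$.

By (∗) and (3), the probability that it meets a state with $\phi K(z)<\kappa_1$ before arriving in $H$ is at most
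$$\alpha+NTk^\lambda\kappa_1/\theta_2=2\alpha.$$
At every other state, $U(z)\ge Q(z,\pi^*(z))-3\alpha$. Unrolling gives
$$U(x)\ge V^*(x)-5\gamma\zeta-3\alpha T-2\alpha\ge V^*(x)-5\zeta.\tag{7}$$
Hence, outside the exceptional events, every lowering preserves $w\ge V^*-5\zeta$.

*The policy earns its values.* Consider an epoch that is neither unsettled nor overvalued, and let $P_\pi$ be the transition matrix of $\pi$. The Bellman equations give
$$U-V^\pi=\sum_{t\ge1}\gamma^tP_\pi^t(W-U).$$
Anchors are obtained by geometric stopping, so $\phi P_\pi^t\le(1-1/T')^{-t}\phi$. Since $T'\ge2T$,
$$\langle\phi,U-V^\pi\rangle\le2T\langle\phi,(W-U)_+\rangle\le2T(3\alpha+N\theta_1)\le4\zeta.$$
Combine this with (7), and account for the bad epochs and exceptional events. At the anchor $x$ of a uniformly chosen round of the whole run,
$$\mathbf E\,[V^*(x)-V^\pi(x)]=O(\zeta).\tag{8}$$
Halting at that anchor achieves (D), by Markov's inequality.

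For (U), complete the run. Within the first part of each round, use the identity
$$R=V^\pi+(T-1)(V^\pi-P_\pi V^\pi).$$
It shows that the payoffs sum to $\sum_tV^\pi(s_t)$, up to a boundary term of size at most $T$ and a martingale with increments at most $T$. The martingale has expected absolute value at most $T\sqrt{T'}=\zeta T'$. The expected sum of $V^*-V^\pi$ along this part is at most $T'$ times its expectation at the anchor. The other two parts take $O(T)$ steps in expectation.

By (8), the total shortfall against $\min_sV^*(s)$ is therefore bounded by a nonnegative variable with mean $O(\zeta T')$ per round. By Chebyshev's inequality, the rounds average at least $T'/2$ steps, except with probability $O(\zeta)$. Markov's inequality now gives (U).

Besides the table, the memory is $O((N/D+\lambda)L)$. The time is $k^{O(\lambda)}2^{O(L)}$, enforced by a clock as before. Since $\lambda=O(DL)$, these are the stated bounds. $\square$

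## 6 Future Work

- **Polynomial time without restarts.** We do not know whether Theorem 8 holds in polynomial time, even with the memory of a constant number of policies.
- **Exactly one policy.** Can the term $\eta N\log k$ be made polylogarithmic? The lower bounds of Edmonds et al. (1999) for walking in directed graphs suggest that the policy table would then have to double as the memory for exploration.
- **Sample efficiency.** It would be interesting to know how close to the optimal sample bounds one can come with $O(N\log k)$ bits.
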